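\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\J}{\mathcal J}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}

\begin{document}
\title{Limiting Average Mean-Variance Optimization for Markov Decision
Processes: Exact Value, Optimal Policies and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the limiting average mean-variance problem for the accumulated
reward of an arbitrary finite Markov decision process (MDP), over all
history-dependent randomized policies. This problem was left open by
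\cite{XY}. Its value is that of a bilevel problem. The outer level selects
a pseudo mean trajectory $\gamma t+z\sqrt t$, and the inner level is a
linear program whose data are moments of truncated Gaussian laws. An
explicit deterministic threshold policy is globally optimal. For
communicating MDPs we prove a sharp trade-off: the reward forgone per
period, multiplied by the standard deviation maintained for the accumulated
reward, is asymptotically at least $\sigma^2/2$. Here $\sigma^2$ is the
classical minimal variance of gain-optimal stationary policies. Outside two
degenerate cases, it follows that the smallest asymptotic loss of a single
policy against the risk-neutral optimum is
$\frac34(9\lambda\sigma^4)^{1/3}T^{2/3}$, where $\lambda$ is the risk
aversion coefficient. If the horizon $T$ is known in advance, the loss falls
to $(1+o(1))\sigma\sqrt{T\log T}$, and we give the global optimum in closed
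form up to $O(\log T)$.
\end{abstract}

\section{Introduction}
Since \cite{Mar}, mean minus a multiple of variance has been a standard way
to value a random return. In a dynamic system the return is the reward $R_T$
accumulated over $T$ periods, and its variance does not obey the dynamic
programming principle. For portfolio selection, \cite{LN} overcame this
difficulty and found the optimal policy explicitly. Their solution uses the
linear dynamics of wealth. We ask what can be said explicitly about a
general finite Markov decision process (MDP) that runs for a long time.

One line of work treats the variance of $R_T$ at a fixed terminal time.
\cite{MT} proved NP-hardness and gave pseudopolynomial approximations, and
\cite{PSB} studied the shortest path version. \cite{XY} used the pseudo mean
of \cite{Xia} to obtain a bilevel formulation and an iteration that reaches
a local optimum, which is global for convex models with linear dynamics.
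They proposed the limiting average version as a problem for future research.

A second line treats infinite horizons, with a different variance or a
restricted choice of policies. \cite{FKL}, \cite{Sob} and \cite{XM} penalize
the steady-state variance of the one-step reward. The global variance of
\cite{BCFK} is that of the long-run average reward, so it detects
$\Var(R_T)$ only at order $T^2$. The work closest to ours concerns the limit
of $\Var(R_T)/T$ itself \citep{Man,Kur,Kad,HVC}. It first restricts
attention to a class of mean-optimal policies, and then finds a stationary
policy of least variance in that class. For repeated lotteries, \cite{CEZ}
obtain long-horizon limits when risk is measured by the sum of deviations
from conditional means. These formulations leave out the main use of
history, which is to offset past fluctuations by later decisions.

We make three contributions. First, we determine the limiting average
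mean-variance value of every finite MDP and construct a globally optimal
policy, with no assumption on the chain structure
(Theorems~\ref{thm:value} and~\ref{thm:policy}). The value can be strictly
below the long-horizon limit of the finite-horizon values per period, so it
cannot be obtained by passing to that limit. Second, for communicating MDPs
we prove an inequality between forgone reward and standard deviation
(Theorem~\ref{thm:trade}). It gives the efficient frontier for power-law
risk budgets and a $T^{2/3}$ law with its exact constant
(Theorem~\ref{thm:rate}). Third, for nondegenerate communicating MDPs we
solve the time-homogeneous problem of \cite{XY} globally up to $O(\log T)$
(Theorem~\ref{thm:finite}).

Several ingredients are borrowed. That a mean-variance optimizer may give up
reward after good luck was noted by \cite{MT}, and in portfolio selection by
\cite{CLWZ}. Reflecting barriers are classical in singular control
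\citep{Kar}, and the exponential limit in Lemma~\ref{lem:thr} is a
heavy-traffic limit in the manner of \cite{Kin}. Lemma~\ref{lem:gauss}
refines the heat equation proof of the central limit theorem, as used by
\cite{Pen}. The main obstacle for us is that the mean of a general policy
may oscillate with time, so that no fixed pseudo mean is available. We
remove it by averaging quantile functions over logarithmic time.

Section~\ref{sec:model} states the problem. Section~\ref{sec:opt} gives the
value and the trade-off, Section~\ref{sec:alg} the policies and their rates,
and Section~\ref{sec:ex} two examples. Section~\ref{sec:con} concludes. The
proofs are in the Appendix.

\section{Problem Formulation}\label{sec:model}
Consider a time-homogeneous MDP with a finite state space $\mathcal S$,
finite action sets $\mathcal A(s)$, kernel $P(s'|s,a)$, rewards $r(s,a,s')$
and initial state $s_0$. Write $\bar r(s,a)$ for the expected reward and
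$Ph(s,a)=\sum_{s'}P(s'|s,a)h(s')$. Let $\mathcal U^{\rm HR}$ be the set of
history-dependent randomized policies. Fix $\lambda>0$ and put
\[
R_T=\sum_{t=0}^{T-1}r(s_t,a_t,s_{t+1}),\qquad \mu^u_T=\E^u R_T,\qquad
J_T^u=\mu_T^u-\lambda\Var^u(R_T).
\]
The finite-horizon value is $J_T^*=\sup_uJ_T^u$. The \emph{limiting average
mean-variance problem} is
\begin{equation}\label{eq:problem}
\J^*=\sup_{u\in\mathcal U^{\rm HR}}\J^u,\qquad
\J^u=\liminf_{T\to\infty}\frac{J_T^u}{T}\in[-\infty,\infty).
\end{equation}

Suppose first that the MDP is \emph{communicating}, that is, each state can
be reached from each other state under some policy. Let $\mathcal X$ be the
polytope of probability vectors $x(s,a)$ with
$\sum_ax(s',a)=\sum_{s,a}x(s,a)P(s'|s,a)$ for all $s'$. Its vertices are
stationary laws of recurrent classes of deterministic stationary policies
\citep{Put}. The largest and smallest gains $g^+$ and $g^-$ are the maximum
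and minimum of $\sum x\bar r$ over $\mathcal X$. By linear programming
duality, some $h:\mathcal S\to\mathbb R$ satisfies
\begin{equation}\label{eq:gap}
\Delta(s,a):=g^++h(s)-\bar r(s,a)-Ph(s,a)\ge0\quad\text{for all }(s,a).
\end{equation}
Let $v(s,a)$ be the variance of $r(s,a,s')+h(s')$ for
$s'\sim P(\cdot|s,a)$, and define
\begin{equation}\label{eq:sigma}
(\sigma^+)^2=\min\Big\{\sum xv:\ x\in\mathcal X,\ \sum x\bar r=g^+\Big\}.
\end{equation}
This is the classical minimal average variance. Lemma~\ref{lem:lp} shows
that it does not depend on $h$, and constructs a unichain deterministic
stationary policy $u^+$ that attains it. Replacing $r$ by $-r$ defines
$\sigma^-$ and a policy $u^-$ of gain $g^-$.

In a general MDP, an \emph{end component} is a nonempty set of state-action
pairs that forms a closed communicating sub-MDP. The maximal end components
$\C_1,\dots,\C_N$ have disjoint state sets $\mathcal S_i$. Under any policy,
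almost surely all pairs $(s_t,a_t)$ from some finite time on lie in one of
them \citep{RV,dA}. Denote its random index by $I$. Each $\C_i$ has its own
$g_i^\pm$, $\sigma_i^\pm$ and $u_i^\pm$.

\section{Optimization Approach}\label{sec:opt}
We replace the scalar pseudo mean by a trajectory $\gamma t+z\sqrt t$ and
ask how closely $R_t$ can track it inside one component. If
$g^-<\gamma<g^+$, deviations of both signs can be corrected. If
$\gamma=g^+>g^-$, a surplus can be removed but a deficit cannot. The cost of
this one-sided control is the following function.

Let $Z$ be standard normal, with density $\varphi$ and distribution function
$\Phi$, and let $x_+=\max(x,0)$. Define
\begin{equation}\label{eq:chi}
\chi(z)=\min_{b\in\mathbb R}\E\big[(Z-z)^2\mid Z\le b\big],
\end{equation}
and let $b(z)$ be a minimizer. By Lemma~\ref{lem:ou}, the minimum is
attained and $\chi$ is convex, with $\chi(-\infty)=0$ and
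$\chi(\infty)=\infty$. Put $\chi_\sigma(z)=\sigma^2\chi(z/\sigma)$ for
$\sigma>0$, and $\chi_0(z)=z_+^2$. The \emph{pseudo variance rate} of $\C_i$
is
\[
\psi_i(\gamma,z)=
\begin{cases}
0,& g_i^-<\gamma<g_i^+,\\
\chi_{\sigma_i^+}(z),& g_i^-<\gamma=g_i^+,\\
\chi_{\sigma_i^-}(-z),& g_i^-=\gamma<g_i^+,\\
(\sigma_i^+)^2+z^2,& g_i^-=\gamma=g_i^+,\\
\infty,&\gamma\notin[g_i^-,g_i^+],
\end{cases}
\]
extended to $z=\pm\infty$ by taking limits. The inner problem is the linear
program
\begin{equation}\label{eq:inner}
\begin{split}
V(\gamma,z)=\sup\big\{\Psi(s_0):\ &\Psi(s)\le P\Psi(s,a)\text{ for all }(s,a),\\
&\Psi(s)\le\psi_i(\gamma,z)\text{ for all $i$ and }s\in\mathcal S_i\big\}
\end{split}
\end{equation}
in the variables $\Psi\in\mathbb R^{\mathcal S}$. Its value may be $\infty$.

\begin{thm}\label{thm:value}
For every finite MDP, every initial state and every $\lambda>0$,
\begin{equation}\label{eq:bilevel}
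\J^*=\max_{\gamma\in\{g_1^+,\dots,g_N^+\}}\ \max_{z\in[-\infty,\infty)}
\big\{\gamma-\lambda V(\gamma,z)\big\}.
\end{equation}
\end{thm}

\begin{remark}
(i) For a communicating MDP, \eqref{eq:bilevel} gives $\J^*=g^+$ if
$g^-<g^+$, and $\J^*=g^+-\lambda(\sigma^+)^2$ otherwise. In the first case
some gain-optimal policy has $\Var(R_T)=o(T)$. The restriction on policies
in the classical minimum variance theorems is therefore essential.

(ii) The value is the same for the criterion
$\liminf\mu_T^u/T-\lambda\limsup\Var^u(R_T)/T$. This criterion never exceeds
$\J^u$, and the two agree for the optimal policy constructed below.
\end{remark}

When $\J^*=g^+$, the cost of risk aversion appears at a lower order. It is
governed by the next inequality. For a communicating MDP write $g=g^+$ and
$\sigma=\sigma^+$, and call $\rho_T^u=Tg-\mu_T^u$ the \emph{regret}. We write
$\sd$ for standard deviation.

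\begin{thm}\label{thm:trade}
For each communicating MDP there is a constant $C$ with the following
property. Let $u\in\mathcal U^{\rm HR}$, $m\ge0$, $n\ge1$ and $c\ge1$. If
$\sd^u(R_t)\le c$ for all $m\le t\le m+n$, then
\[
\rho^u_{m+n}-\rho^u_m\ \ge\ \frac{\sigma^2n}{2c}
-C\Big(\sqrt n+\frac n{c^2}\Big).
\]
\end{thm}

Thus, for $1\ll c\ll\sqrt n$, holding the standard deviation below $c$ costs
at least $(1-o(1))\sigma^2/(2c)$ per period. Theorem~\ref{thm:rate} shows
that the factor $1/2$ is best possible.

\section{Algorithm}\label{sec:alg}
All our policies are built from one switching rule.

\begin{definition}
In a communicating MDP with $g^-<g^+$, the \emph{threshold policy} with
curve $y(\cdot)$ chooses $u^+(s_t)$ if $R_t<y(t)$, and $u^-(s_t)$ otherwise.
\end{definition}

A \emph{route} is a deterministic stationary policy, run until it enters a
prescribed union of sets $\mathcal S_i$, which it does almost surely.
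Lemma~\ref{lem:route} shows that $V(\gamma,z)$ is the least expected cost of
a route when stopping in $\mathcal S_i$ costs $\psi_i(\gamma,z)$.

\begin{algo}\label{alg}\leavevmode
\begin{enumerate}
\item Find the maximal end components and their parameters $g_i^\pm$,
$\sigma_i^\pm$, $u_i^\pm$.
\item Take a maximizer $(\gamma,z)$ of \eqref{eq:bilevel}. Follow a route of
cost $V(\gamma,z)$ until it stops, say in $\mathcal S_i$. Stay in $\C_i$
from then on.
\item If $z=-\infty$, use the threshold curve $\gamma t-t^{2/3}$. Otherwise
act as follows.
\begin{enumerate}
\item If $g_i^-<\gamma<g_i^+$, use the curve $\gamma t+z\sqrt t$.
\item If $g_i^-<\gamma=g_i^+$ and $\sigma_i^+>0$, use the curve
$\gamma t+\sigma_i^+b(z/\sigma_i^+)\sqrt t$. If instead $\sigma_i^+=0$, use
the curve $\gamma t+z\sqrt t$ when $z<0$, and the policy $u_i^+$ when
$z\ge0$.
\item If $g_i^-=\gamma<g_i^+$, apply (b) to $(-r,-\gamma,-z)$.
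\item If $g_i^-=\gamma=g_i^+$, use $u_i^+$.
\end{enumerate}
\end{enumerate}
\end{algo}

\begin{thm}\label{thm:policy}
If $\J^*>-\infty$, the deterministic policy of Algorithm~\ref{alg} is optimal
for \eqref{eq:problem}.
\end{thm}

For communicating MDPs, a finer choice of curve also optimizes the next
order.

\begin{thm}\label{thm:rate}
Let the MDP be communicating, with $g^-<g^+$ and $\sigma>0$.
\begin{itemize}
\item[(i)] Let $0<\alpha<1/2$, $c>0$ and $A=\sigma^2/(2c(1-\alpha))$. Every
policy with $\limsup_T\sd^u(R_T)/T^\alpha\le c$ has
$\liminf_T\rho_T^u/T^{1-\alpha}\ge A$. The threshold policy with curve
$gt-At^{1-\alpha}$ has $\sd(R_T)\sim cT^\alpha$ and
$\rho_T\sim AT^{1-\alpha}$.
\item[(ii)] We have
\[
\min_{u\in\mathcal U^{\rm HR}}\ \limsup_{T\to\infty}\frac{Tg-J_T^u}{T^{2/3}}
=\frac34\,(9\lambda\sigma^4)^{1/3}.
\]
The threshold policy with curve $gt-\frac12(9\lambda\sigma^4)^{1/3}t^{2/3}$
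attains the minimum.
\end{itemize}
\end{thm}

A policy designed for one horizon can postpone all corrections until the
end, and it loses much less. Define
\[
\Gamma(\tau)=\min_{k\in\mathbb R}\big\{k+\lambda\E(\sqrt\tau Z-k)_+^2\big\}.
\]
The minimizer is $k=\sqrt\tau\,z(\tau)$, where $z(\tau)$ is the unique
solution of $2\lambda\sqrt\tau\,\E(Z-z)_+=1$.

\begin{thm}\label{thm:finite}
Under the assumptions of Theorem~\ref{thm:rate},
\[
J_T^*=Tg-\Gamma(\sigma^2T)+O(\log T)=Tg-(1+o(1))\,\sigma\sqrt{T\log T}.
\]
Let $k_T=\sigma\sqrt T\,z(\sigma^2T)$. The threshold policy with curve
$Tg-k_T-\frac12(g^++g^-)(T-t)$ is within $O(\log T)$ of $J_T^*$. The implied
constants depend on the MDP and on $\lambda$.
\end{thm}

\begin{remark}
(i) The policy in Theorem~\ref{thm:finite} is computed from one scalar
equation and from linear programs that do not involve $T$. No augmented MDP
has to be solved.

(ii) In the two excluded cases $u^+$ suffices, as follows from
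\eqref{eq:dec} and Lemma~\ref{lem:lp}. If $\sigma=0$, its loss $Tg-J_T$ is
bounded. If $g^-=g^+$, its loss and the least possible loss are both
$\lambda\sigma^2T+O(\sqrt T)$.
\end{remark}

\section{Application Examples}\label{sec:ex}
\subsection{Inventory Management}
Take the inventory model of \citet[Section~5.3]{XY}, started with no stock.
The capacity is $10$, the demand $\xi$ is uniform on $\{0,\dots,10\}$, and
$\lambda=2$. Raising the stock from $s$ to $q$ earns
$4\xi-2(q-s)-(q-\xi)_+-3(\xi-q)_+$ and leaves the stock $s'=(q-\xi)_+$. With
the last demand included in the state, the reachable states form a
communicating MDP.

For $h(s)=2s$ we have $r+h(s')-h(s)=2\xi-|\xi-q|$. Hence ordering up to $5$
is gain-optimal, and
\[
g^+=80/11,\qquad g^-=5,\qquad\sigma^2=\Var(2\xi-|\xi-5|)=5150/121 .
\]
This base-stock policy has $\J^u\approx-77.85$, whereas
$\J^*=80/11\approx7.27$. The least asymptotic loss against $Tg$ is about
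$23.96\,T^{2/3}$ for a single policy, and about $6.52\sqrt{T\log T}$ for a
known horizon.

\subsection{A System with Two Regimes}
A fair coin sends the system permanently to one of two regimes. In each
period the controller picks $a\in\{0,1\}$, and then an independent fair sign
$\epsilon$ is drawn and recorded in the state. The reward is $\epsilon-a$ in
the first regime and $\epsilon+a$ in the second.

The gain intervals are $[-1,0]$ and $[0,1]$, so $\gamma=0$ and
$V(0,z)=\frac12(\chi(z)+\chi(-z))$. By convexity $z=0$ is optimal. By
Lemma~\ref{lem:ou}, $\chi(0)=b^2$, where $b\approx0.840$ solves
$b^2+b\varphi(b)/\Phi(b)=1$. Therefore
\[
\J^*=-\lambda b^2\approx-0.705\,\lambda .
\]
It is optimal to choose $a=1$ when $R_t\ge b\sqrt t$ in the first regime, and
when $R_t\le-b\sqrt t$ in the second. The best stationary policy has value
$-\lambda$. For a known horizon, \eqref{eq:line} with target $0$ in each
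regime gives $\E R_T^2\le T/2+O(1)$. Thus
$\liminf_TJ_T^*/T\ge-\lambda/2>\J^*$.

\section{Conclusion}\label{sec:con}
The limiting average mean-variance problem of a finite MDP reduces to a
scalar search over linear programs, and a threshold policy solves it. In
nondegenerate communicating models the classical minimal variance drops out
of the value, but it determines the leading loss both for a known and for an
unknown horizon. The optimal policies deliberately forgo reward, and
Theorem~\ref{thm:trade} shows that every policy which keeps the variance
sublinear must do so. Extensions to Borel state spaces and to unknown
transition laws are not treated here.

\appendix
\section{Proof of Theorems}
Constants $C<\infty$ and $c_0>0$ may change from line to line. Policies may
use auxiliary randomization, and $\F_t$ denotes all information available
once $a_t$ has been chosen. The variable $Z$ is independent of everything
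else, and $W$ is a standard Brownian motion.

\subsection{Preliminaries}
In Lemmas~\ref{lem:lp}--\ref{lem:thr} the MDP is communicating, $g=g^+$ and
$\sigma=\sigma^+$.

\begin{lem}\label{lem:lp}
The number $\sigma$ does not depend on the solution $h$ of \eqref{eq:gap}.
One can choose $h$, a unichain deterministic stationary policy $u^+$,
functions $w,w^+$ and $\kappa\ge0$ such that
\begin{align}
v+\kappa\Delta+Pw-w&\ge\sigma^2&&\text{at all pairs }(s,a),\label{eq:w}\\
\Delta=0,\qquad v+Pw^+-w^+&=\sigma^2&&\text{at all pairs }(s,u^+(s)).\label{eq:wplus}
\end{align}
If $g^-=g^+$, then $\Delta\equiv0$ and $\sigma^-=\sigma^+$.
\end{lem}
\begin{proof}
For $x\in\mathcal X$ we have $\sum x\Delta=g-\sum x\bar r$. So $x$ is
feasible in \eqref{eq:sigma} exactly when $\Delta=0$ on its support. For
such $x$, the difference $e$ of two solutions of \eqref{eq:gap} satisfies
$Pe=e$ on the support. Hence $\sum x\,(Pe^2-(Pe)^2)=\sum x\,(Pe^2-e^2)=0$.
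Thus $e(s')$ is almost surely constant given any pair in the support, and
both solutions give the same $v$ there.

Take a vertex attaining \eqref{eq:sigma}. Let $\mathcal R$ be its recurrent
class, let $u^+$ be its policy on $\mathcal R$, and fix
$s^\circ\in\mathcal R$. The solutions of \eqref{eq:gap} with $h(s^\circ)=0$
are bounded below, as one sees by summing \eqref{eq:gap} along a policy that
reaches $s^\circ$ in finite mean time. Choose among them one that minimizes
$\sum_sh(s)$. Every state then has a path to $s^\circ$ through pairs with
$\Delta=0$. Otherwise we could lower $h$ by a small constant on the set of
states with no such path, since zero-gap pairs do not leave that set.
Outside $\mathcal R$, let $u^+$ take the first action of a shortest zero-gap
path to $\mathcal R$. Then $u^+$ is unichain, and its Poisson equation for
$v$ gives $w^+$.

For large $\kappa$, every vertex of $\mathcal X$ satisfies
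$\sum x(v+\kappa\Delta)\ge\sigma^2$. Duality gives $w$. Finally, if
$g^-=g^+$, an $x$ of full support shows that $\Delta\equiv0$. Then $-h$
solves \eqref{eq:gap} for $-r$, with the same $v$.
\end{proof}

Let $H=\max h-\min h$. Under every policy,
\begin{equation}\label{eq:dec}
X_t:=R_t-gt+h(s_t)-h(s_0)=M_t-K_t,\qquad K_t=\sum_{j<t}\Delta(s_j,a_j).
\end{equation}
Here $M$ is a martingale with bounded increments and conditional variances
$v(s_t,a_t)$. The process $K$ is nondecreasing, and it is constant while
$u^+$ is used. Let $M^-$ be the corresponding martingale for $-r$.

\begin{lem}\label{lem:step}
Let $Y_t=X_t+\ell(t)$, where $\ell$ is deterministic with bounded increments
$d_t=\ell(t+1)-\ell(t)$. Let $f$ be convex and nonincreasing with Lipschitz
$f''$, and put $\hat f(y,s)=f(y)+\frac12f''(y)w(s)$. Under every policy,
\[
\E[\hat f(Y_{t+1},s_{t+1})\mid\F_t]\ge\hat f(Y_t,s_t)+d_tf'(Y_t)
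+\tfrac12\sigma^2f''(Y_t)-CL_f(Y_t).
\]
Here $L_f(y)$ is the essential supremum of $|f'''|$ on $[y-C,y+C]$, and $C$
depends only on the MDP and on the bound for $|d_t|$. Under $u^+$, with
$d_t=0$ and $w^+$ in place of $w$, the reverse inequality holds with
$+CL_f(Y_t)$.
\end{lem}
\begin{proof}
By Taylor's formula, the conditional increment of $\hat f$ is
\[
(d_t-\Delta)f'+\tfrac12f''\big[(d_t-\Delta)^2+v+Pw-w\big]+O(L_f).
\]
By \eqref{eq:w}, this is at least
$d_tf'+\frac12\sigma^2f''-\Delta(f'+\frac\kappa2f'')-CL_f$. Moreover,
\[
f'(y)+\tfrac\kappa2f''(y)\le f'(y+\tfrac\kappa2)+CL_f(y)\le CL_f(y).
\]
This proves the first claim. The second follows from the same expansion and
\eqref{eq:wplus}.
\end{proof}

\begin{lem}[Gaussian comparison]\label{lem:gauss}
Let $f$ be convex and nonincreasing with $1$-Lipschitz derivative, and put
$F_\tau(x)=\E f(x+\sqrt\tau Z)$. There is a constant $C$, depending only on
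the MDP, such that for $n\ge3$ and
$\tau^\pm=(\sigma^2n\pm C\sqrt{n\log n})_+$,
\[
\E^uf(X_n)\ge F_{\tau^-}(0)-C\log n\quad\text{for every policy }u.
\]
If $\sigma>0$, then also $\E^{u^+}f(X_n)\le F_{\tau^+}(0)+C$.
\end{lem}
\begin{proof}
If $\sigma=0$, use Jensen's inequality and $\E X_n\le0$. Let $\sigma>0$,
$l=\log n$ and $G_\tau=F_\tau''+n^{-2}$. We have $0\le f''\le1$ almost
everywhere, and
\[
F_\tau'''(x)=\tau^{-1/2}\E[f''(x+\sqrt\tau Z)Z],\qquad
F_\tau''''(x)=\tau^{-1}\E[f''(x+\sqrt\tau Z)(Z^2-1)].
\]
Splitting these expectations at $|Z|=3\sqrt l$ gives
$|F_\tau'''|+|F_\tau''''|\le C\sqrt{l/\tau}\,G_\tau$ for $\tau\ge l$. Since
$\partial_\tau F_\tau=\frac12F_\tau''$, the gradient of $\log G$ in
$(x,\tau)$ is bounded in this region. So a bounded change of $(x,\tau)$
changes $G$ by a bounded factor.

Consider $\tau_0\ge\dots\ge\tau_n\ge l$ with
$\theta_t=\tau_t-\tau_{t+1}\le2\sigma^2$. Put
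$\Xi_t=\hat F_{\tau_t}(X_t,s_t)$ and $\varepsilon_t=\sqrt{l/\tau_{t+1}}$.
Lemma~\ref{lem:step} for $F_{\tau_{t+1}}$, together with Taylor's formula in
$\tau$, gives
\[
\E[\Xi_{t+1}\mid\F_t]-\Xi_t\ge
\tfrac12(\sigma^2-\theta_t-C_1\varepsilon_t)F''_{\tau_{t+1}}(X_t)-Cn^{-2},
\]
where $C_1$ depends only on the MDP. Take $\tau_n=l\max(1,4C_1^2/\sigma^4)$
and, working backwards, $\theta_t=\sigma^2-C_1\varepsilon_t$. Then
$\theta_t\in[\sigma^2/2,\sigma^2]$, so $\sum_t\varepsilon_t\le C\sqrt{nl}$
and $\tau_0\ge\tau^-$. Also $\Xi_n\le f(X_n)+\tau_n/2+C$ and
$\Xi_0\ge F_{\tau_0}(0)-C$. Sum over $t$ and use that $F_\tau$ is
nondecreasing in $\tau$.

For $u^+$, use the reverse inequality of Lemma~\ref{lem:step} with
$\theta_t=\sigma^2+C_1\varepsilon_t$, and the bound $\Xi_n\ge f(X_n)-C$.
\end{proof}

For $b\in\mathbb R$, let
$\xi^b=W_1-\max_{0\le\theta\le1}(W_\theta-b\sqrt\theta)$.

\begin{lem}[Threshold policies]\label{lem:thr}
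Let $g^-<g^+$. Start a threshold policy at time $t_0$, in any state, with
$|R_{t_0}|\le t_0\max|r|$. Put $D_t=R_t-y(t)$. The bounds below hold for
$t\ge\max(t_0,1)$ with $C$ independent of the starting data. The limits hold
for fixed starting data.
\begin{itemize}
\item[(a)] If $y(t+1)-y(t)\to\gamma\in(g^-,g^+)$, then
$\|D_t\|_4\le C(1+t_0)$.
\item[(b)] If $\sigma>0$ and $y(t)=gt+\sigma b\sqrt t$, then
$\|D_t\|_4\le C(t_0+\sqrt t)$, and $(R_t-gt)/\sqrt t$ converges in law to
$\sigma\xi^b$.
\item[(c)] If $y(t)=gt-At^{1-\alpha}$ with $A>0$ and $0<\alpha<1/2$, then
$\|D_t\|_4\le C(t_0+t^\alpha)$. If also $\sigma>0$ and
$\delta_t=A(1-\alpha)t^{-\alpha}$, then $-\delta_tD_t$ converges in law to an
exponential variable of mean $\sigma^2/2$.
\item[(d)] If $\sigma=0$ and $y(t)=gt+z\sqrt t$ with $z<0$, then
$\|D_t\|_4\le C(1+t_0+\log t)$.
\end{itemize}
\end{lem}
\begin{proof}
\emph{Maximal bounds.} For $0<\delta\le1$ let
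\[
S_t(M,\delta)=\max_{t_0\le j\le t}\{|M_t-M_j|-\delta(t-j)\}.
\]
Group the lags $t-j$ into the intervals $[m/\delta^2,(m+1)/\delta^2)$. For
$x\ge0$ and an integer $\Theta\ge0$, the maximal Azuma inequality gives
\begin{equation}\label{eq:azuma}
\begin{split}
\PP\Big(\max_{t-j\ge\Theta/\delta^2}\{|M_t-M_j|-\delta(t-j)\}>x/\delta\Big)
&\le C\sum_{m\ge\Theta}e^{-c_0(x+m)^2/(m+1)}\\
&\le Ce^{-c_0(x+\Theta)}.
\end{split}
\end{equation}
In particular $\delta S_t(M,\delta)$ has uniformly exponential tails. The
same holds for $M^-$.

In all four cases the increments of $y$ exceed $g^-+\varepsilon$ from some
fixed time $t_1$ on, for some $\varepsilon\in(0,1]$. Suppose $D_t\ge0$ and
$t\ge\max(t_0,t_1)$. Let $j\ge\max(t_0,t_1)$ be minimal with $D\ge0$ on
$[j,t]$. Then $D_j\le C(1+t_0)$, and $u^-$ is used on $[j,t)$. Hence
\begin{equation}\label{eq:over}
D_t\le C(1+t_0)+S_t(M^-,\varepsilon).
\end{equation}
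This bound is trivial in the remaining cases. In (a) the symmetric bound
holds as well, which proves (a).

\emph{Reflection.} In (b)--(d), put $\ell(t)=gt-y(t)$. For $t_0\le j\le t$,
\eqref{eq:dec} gives
\[
D_t=D_j+M_t-M_j-(K_t-K_j)+\ell(t)-\ell(j)+O(1).
\]
We have $K_t\ge K_j$ for every $j$. If $j\ge t_0$ is minimal such that
$D<0$ on $[j,t)$, then $K_t=K_j$ and $D_j\ge-C(1+t_0)$. Therefore
\begin{equation}\label{eq:refl}
D_t=\min_{t_0\le j\le t}\{M_t-M_j+\ell(t)-\ell(j)\}+e_t,
\end{equation}
where $|e_t|\le C(1+t_0)+\max_{t_0\le j\le t}(D_j)_+$. By \eqref{eq:azuma}
and \eqref{eq:over}, $\|e_t\|_4\le C(1+t_0+\log t)$. The moment bound in (b)
now follows from the maximal Azuma inequality. That in (c) follows from
\eqref{eq:azuma}, because $\ell(t)-\ell(j)\ge\delta_t(t-j)$ by concavity.

In (d), use the same minimal $j$ and $\ell(t)\ge\ell(j)$. Since $\sigma=0$,
the martingale $M$ does not move while $u^+$ is used in $\mathcal R$. So
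$|M_t-M_j|$ is at most $C$ times the longest run of $u^+$ steps outside
$\mathcal R$ before time $t$. That run exceeds $m$ with probability at most
$Cte^{-c_0m}$. Together with \eqref{eq:over}, this proves (d).

\emph{Limits.} Let $\sigma>0$ and fix the starting data. Consider the window
$[t-n,t]$, where $n=t-t_0$ in (b), and $n=\lceil\Theta/\delta_t^2\rceil=o(t)$
in (c) for a fixed $\Theta\ge1$. We first show that the expected number of
times in the window with $D_j\ge0$ is $o(n)$.

Apply Lemma~\ref{lem:step} to $Y=X+\ell=D+O(1)$ and
$f(y)=\sqrt{B^2+y^2}-y$, with $B\ge1$. Here $0\le f\le B+2|y|$, $|f'|\le2$,
$0\le f''\le1$ and $|f'''|\le B^{-2}$. Also $f''\ge1/(3B)$ on $[-B,B]$. Both
$\E|Y_t|$ and the sum of $|d_j|$ over the window are $O(\sqrt n)$. Summing
over the window yields
\[
\frac{\sigma^2}{6B}\sum_j\PP(|Y_j|\le B)\le B+O(\sqrt n)+\frac{Cn}{B^2}.
\]
By \eqref{eq:over}, $\sup_j\PP(Y_j>B)\to0$ as $B\to\infty$. Letting
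$t\to\infty$ and then $B\to\infty$ proves the assertion.

By \eqref{eq:wplus}, a partial sum of $v(s_j,a_j)-\sigma^2$ in the window is
a martingale with bounded increments, plus an error of at most
$C(1+\#\{j:D_j\ge0\})$. It is therefore $o(n)$ in $L^1$. Rescale the
increments of $M$ over the window by $n$ in time and by $\sqrt n$ in space.
The jumps vanish uniformly, and the predictable quadratic variation at time
$\theta$ tends to $\sigma^2\theta$. By the martingale functional central
limit theorem \citep[Theorem~7.1.4]{EK}, the rescaled process converges to
$\sigma W$.

Now \eqref{eq:refl} gives the limit in (b). In (c), by \eqref{eq:azuma}, lags
outside the window affect the minimum with probability at most
$Ce^{-c_0\Theta}$. Inside the window,
$\ell(t)-\ell(j)=(1+o(1))\delta_t(t-j)$ uniformly. Reversing time and letting
$\Theta\to\infty$, we find that $-\delta_tD_t$ converges in law to
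$\sup_{\theta\ge0}(\sigma W_\theta-\theta)$. This variable is exponential
with mean $\sigma^2/2$.
\end{proof}

Call a square integrable variable $\xi$ \emph{$\sigma$-substationary} if
\begin{equation}\label{eq:sub}
\E f(\xi)\ge\E f\big(\nu\xi+\sigma\sqrt{1-\nu^2}\,Z\big)
\end{equation}
for all $\nu\in(0,1)$ and all convex nonincreasing $f$.

\begin{lem}\label{lem:ou}
The minimum in \eqref{eq:chi} is attained, and $\chi(z)=(b(z)-z)^2$. The
function $\chi$ is convex, with $\chi(-\infty)=0$ and $\chi(\infty)=\infty$.
Moreover, for every $z\in\mathbb R$:
\begin{itemize}
\item[(a)] If $\xi$ is $\sigma$-substationary, then
$\E(\xi-z)^2\ge\chi_\sigma(z)$.
\item[(b)] If $\xi$ and $-\xi$ are both $\sigma$-substationary, then
$\E(\xi-z)^2\ge\sigma^2+z^2$.
\item[(c)] $\E(\xi^{b(z)}-z)^2=\chi(z)$.
\end{itemize}
\end{lem}
\begin{proof}
The function $e(b)=\E[(Z-z)^2\mid Z\le b]$ has derivative
$\frac{\varphi(b)}{\Phi(b)}((b-z)^2-e(b))$. This is negative for $b\le z$ and
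positive for large $b$. So a minimizer $b=b(z)>z$ exists, and
$\chi(z)=(b-z)^2$. Since $\E[Z\mid Z\le b]<0$, we have $\chi(z)\ge z_+^2$.
For $z<0$, the law of $z-Z$ given $Z\le z$ is dominated by the exponential
law of rate $|z|$, so $\chi(z)\le2/z^2$.

Let $m(x)=\Phi(x)/\varphi(x)=\int_0^\infty e^{x\theta-\theta^2/2}d\theta$.
For $x\le b$ define
\[
Q(x)=\frac1{\varphi(x)}\int_{-\infty}^x
\big(\chi(z)-(\theta-z)^2\big)\varphi(\theta)\,d\theta
=x-2z-(1+z^2-\chi(z))\,m(x).
\]
Then $Q'-xQ=\chi(z)-(x-z)^2$ and $Q(b)=0$, so $Q'(b)=0$. Hence
$Q'=1-m'(x)/m'(b)$. This lies in $[0,1]$, because $m'$ is positive and
increasing. Thus $Q\le0$. Extend $Q$ by zero to $x>b$ and let $f'=Q$. Then
$f$ is $C^2$, convex and nonincreasing, $f''$ is bounded, and
\begin{equation}\label{eq:hjb}
f''(x)-xf'(x)+(x-z)^2\ge\chi(z),\quad\text{with equality for }x\le b.
\end{equation}

(a) If $\sigma>0$, scale to $\sigma=1$. As $\nu\uparrow1$, Taylor's formula
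and dominated convergence give
\[
\E f(\nu\xi+\sqrt{1-\nu^2}Z)-\E f(\xi)
=(1-\nu)\,\E[f''(\xi)-\xi f'(\xi)]+o(1-\nu).
\]
So $\E[f''(\xi)-\xi f'(\xi)]\le0$, and \eqref{eq:hjb} gives the claim. For
every $\sigma\ge0$, the test function $-x$ in \eqref{eq:sub} shows that
$\E\xi\le0$. This settles the case $\sigma=0$.

(b) Now $\E\xi=0$. Apply \eqref{eq:sub} to $\xi$ and to $-\xi$ with the test
function $(-x)_+^2$, and add. This gives $\E\xi^2\ge\sigma^2$.

(c) Let $L_t=\max_{\theta\le t}(W_\theta-b\sqrt\theta)$ and
$x_t=(W_t-L_t)/\sqrt t\le b$. In logarithmic time this is a reflected
Ornstein--Uhlenbeck process; compare \cite{WG}. By scaling, each $x_t$ has
the law of $\xi^b$. The process $L$ grows only when $x_t=b$, where $f'=0$.
It\^o's formula for $f(x_t)$ on $[1,2]$ therefore gives
$\E[f''(\xi^b)-\xi^bf'(\xi^b)]=0$. Now use the equality in \eqref{eq:hjb}.

Finally, let $Y$ be a convex combination of the processes $W-L$ for $b(z_1)$
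and $b(z_2)$, with the same $W$. Then $Y_1\le Y_{\nu^2}+W_1-W_{\nu^2}$, and
$Y_{\nu^2}$ has the law of $\nu Y_1$. So $Y_1$ is $1$-substationary. Parts
(a) and (c), with the convexity of the square, show that $\chi$ is convex.
\end{proof}

The last lemma is the standard end component reduction. Here the MDP is
arbitrary.

\begin{lem}\label{lem:route}
Fix $(\gamma,z)$. Every policy satisfies $\E^u\psi_I\ge V(\gamma,z)$, and
the least expected cost of a route is $V(\gamma,z)$.
\end{lem}
\begin{proof}
If $\Psi$ is feasible in \eqref{eq:inner}, then $\Psi(s_t)$ is a bounded
submartingale with limit at most $\psi_I$. This proves the inequality. It
covers routes, since one may stay in $\C_i$ after stopping.

Suppose first that all $\psi_i$ are finite. Collapse each $\mathcal S_i$ to
one state. Its actions are the pairs at its states that are not in $\C_i$,
together with a stopping action of cost $\psi_i$. By maximality of the
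$\C_i$, the collapsed MDP has no end component, so every policy stops almost
surely. It therefore has an optimal deterministic stationary policy, and its
value function lifts to a feasible $\Psi$. A route implements that policy by
steering inside each $\C_i$ to the chosen exit pair, or by stopping there.
This route costs $\Psi(s_0)\le V(\gamma,z)$. In general, replace the
infinite $\psi_i$ by $B$ and let $B\to\infty$. There are only finitely many
routes, so the conclusion persists.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:value} and~\ref{thm:policy}}
\begin{proof}
\emph{Step 1: the maximum exists.} By Lemma~\ref{lem:route},
$V(\gamma,\cdot)$ is a minimum of finitely many continuous maps from
$[-\infty,\infty]$ to $[0,\infty]$. So the maximum exists if $z=\infty$ is
allowed. Suppose that a route has finite cost at $(\gamma,\infty)$. Then
$g_i^-\le\gamma<g_i^+$ for every component in which it stops. Let
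$\gamma'>\gamma$ be the least of these $g_i^+$. The route has cost zero at
$(\gamma',-\infty)$, which is strictly better. Hence $z=\infty$ can be
omitted.

\emph{Step 2: the algorithm attains the maximum.} Assume that the maximum is
finite. The time $t_0$ at which the route stops has geometric tails. Let $z$
be finite, and condition on the history up to $t_0$, ending in
$\mathcal S_i$. Then the conditional mean of
$(R_t-\gamma t-z\sqrt t)^2/t$ tends to $\psi_i(\gamma,z)$. For threshold
policies this follows from Lemma~\ref{lem:thr} and Lemma~\ref{lem:ou}(c),
the fourth moment bounds giving uniform integrability. Where a single
stationary policy is used, it follows from \eqref{eq:dec} and
\eqref{eq:wplus}. These conditional means are at most $C(1+t_0^2)$ for all
$t\ge1$. By dominated convergence,
\[
\Var(R_t)\le\E(R_t-\gamma t-z\sqrt t)^2=(V(\gamma,z)+o(1))\,t .
\]
If $z=-\infty$, parts (a) and (c) of Lemma~\ref{lem:thr} give
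$\E(R_t-\gamma t+t^{2/3})^2=o(t)$ in the same way. In both cases
$\mu_t/t\to\gamma$, so $\J^u\ge\gamma-\lambda V(\gamma,z)$.

It remains to show that no policy does better. Fix $u$ with $\J^u>-\infty$.
Then $\Var(R_t)\le Ct$ for $t\ge1$, where constants may now depend on $u$.
Let $p_i=\PP(I=i)$, and consider only indices with $p_i>0$. Let $\vartheta$
be the first time from which all pairs lie in $\C_I$.

\emph{Step 3: the slope.} Let $M^i$ be the martingale that accumulates the
increments of $M$ for the component $\C_i$ at those times when
$(s_t,a_t)\in\C_i$. Choose $t_1$ such that $E=\{I=i,\ \vartheta\le t_1\}$ has
positive probability. On $E$, \eqref{eq:dec} gives
$R_t\le g_i^+t+M^i_t+C$. Since $\E|R_t-\mu_t|$ and $\E|M_t^i|$ are
$O(\sqrt t)$, integration over $E$ gives the upper bound in
\[
g_i^-t-O(\sqrt t)\le\mu_t\le g_i^+t+O(\sqrt t).
\]
The lower bound is symmetric. Put $\gamma=\min_ig_i^+$. Then
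$\gamma\ge\max_ig_i^-$ and $\J^u\le\gamma$.

If $\gamma>\max_ig_i^-$, then $V(\gamma,-\infty)=0$ by
Lemma~\ref{lem:route}, and we are done. Otherwise
$\mu_t=\gamma t+O(\sqrt t)$. The variables $\zeta_t=(R_t-\gamma t)/\sqrt t$
are then bounded in $L^2$, and
\begin{equation}\label{eq:Ju}
\J^u=\gamma-\lambda\limsup_t\Var(\zeta_t).
\end{equation}

\emph{Step 4: comparison of two times.} Fix $i$ with $g_i^+=\gamma$, and fix
$\nu\in(0,1)$. Put $t'=t/\nu^2$, where real times are rounded down, and let
$\tilde Z=\sigma_i^+\sqrt{1-\nu^2}\,Z$. We claim that for $f(x)=(k-x)_+$,
uniformly over $k$ in bounded sets,
\begin{equation}\label{eq:two}
\E[f(\zeta_{t'})\mid I=i]\ge\E[f(\nu\zeta_t+\tilde Z)\mid I=i]-o(1).
\end{equation}
The events $E_t=\{s_t\in\mathcal S_i\}$ and $\{I=i\}$ agree on
$\{\vartheta\le t\}$. In view of the $L^2$ bound, it suffices to prove the
inequality for integrals over $E_t$.

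Fix $B\ge1$. On $E_t$, define a modified process from time $t$ as follows.
It coincides with the original until $u$ proposes a pair outside $\C_i$, or
until the gaps $\Delta$ accumulated since $t$ exceed $B\sqrt t$. From then
on it uses $u_i^+$. Let $\zeta'$ be its normalized reward at time $t'$. Given
the history up to $s_t$, this is a controlled process in the communicating
MDP $\C_i$.

Approximate $f$ uniformly within $\varepsilon$ by a convex nonincreasing
$f_\varepsilon$ with $\varepsilon^{-1}$-Lipschitz derivative. Apply
Lemma~\ref{lem:gauss} conditionally, with $n=t'-t$, to the function
$x\mapsto\varepsilon t'f_\varepsilon((\sqrt t\,\zeta_t+x)/\sqrt{t'})$. Note
that $\tau^-/t'\to(\sigma_i^+)^2(1-\nu^2)$ and that $f$ is $1$-Lipschitz.
Letting $t\to\infty$ and then $\varepsilon\to0$, we obtain
\[
\E[f(\zeta');E_t]\ge\E[f(\nu\zeta_t+\tilde Z);E_t]-o(1).
\]

Let $E_t'\subset E_t$ be the event that the modification begins before $t'$.
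On $E_t\cap\{\vartheta\le t\}$, the sum of the original gaps over $[t,t')$ is
\[
M^i_{t'}-M^i_t+\sqrt t\,\zeta_t-\sqrt{t'}\,\zeta_{t'}+O(1),
\]
which has $L^2$ norm $O(\sqrt t)$. So $\PP(E_t')\le C/B^2+o(1)$. The modified
gaps sum to at most $B\sqrt t+C$. Hence $f(\zeta')$ is at most $B$ plus a
variable whose $L^2$ norm is bounded independently of $B$ and $t$. It follows
that $\E[f(\zeta');E_t']\le C/B+o(1)$. On $E_t\setminus E_t'$ we have
$\zeta'=\zeta_{t'}$, and $f\ge0$. Letting $B\to\infty$ proves \eqref{eq:two}.

\emph{Step 5: averaging the quantiles.} Let $q_{i,t}$ be the quantile
function of $\zeta_t$ given $I=i$. These functions are bounded in
$L^2(0,1)$. Along a sequence $L\to\infty$, the averages
\[
\frac1L\int_0^Lq_{i,e^\theta}\,d\theta
\]
converge weakly, for all $i$, to nondecreasing functions $q_i$. Let $U$ be
uniform on $(0,1)$ and independent of $(I,Z)$, and put $\xi_i=q_i(U)$.

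For $\pi\in(0,1)$, let $\Lambda_\pi(\xi)$ be the integral over $(0,\pi)$ of
the quantile function of $\xi$. The standard representations are
\[
\Lambda_\pi(\xi)=\max_k\{\pi k-\E(k-\xi)_+\}
=\min\{\E[\omega\xi]:0\le\omega\le1,\ \E\omega=\pi\},
\]
and the maximum is attained at a $\pi$-quantile. In particular $\Lambda_\pi$
is concave and continuous on $L^2$. Let $g_i^+=\gamma$. The numbers
$k=q_{i,t'}(\pi)$ are bounded in $t$, so \eqref{eq:two} gives
\[
\int_0^\pi q_{i,t/\nu^2}\le
\Lambda_\pi\big(\nu q_{i,t}(U)+\tilde Z\big)+o(1).
\]
Put $t=e^\theta$ and average over $\theta\in[0,L]$. On the left, the factor
$\nu^{-2}$ is a fixed shift of $\theta$, so the average tends to
$\Lambda_\pi(\xi_i)$. The right side is a concave continuous function of
$q_{i,t}$, and hence it is weakly upper semicontinuous. Jensen's inequality
then yields
\[
\Lambda_\pi(\xi_i)\le\Lambda_\pi(\nu\xi_i+\tilde Z)\qquad
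\text{for all }\pi,\nu\in(0,1).
\]
By the quantile characterization of the increasing concave order
\citep[Section~4.A]{SS}, these inequalities are equivalent to
\eqref{eq:sub}. Thus $\xi_i$ is $\sigma_i^+$-substationary whenever
$g_i^+=\gamma$. The same argument for $-r$, along the same sequence, shows
that $-\xi_i$ is $\sigma_i^-$-substationary whenever $g_i^-=\gamma$.

Finally, $\Var(\zeta_t)=\Var(q_{I,t}(U))$ is a convex continuous function of
the tuple $(q_{i,t})_i$, and hence weakly lower semicontinuous. With
$z=\sum_ip_i\E\xi_i$, we get
\[
\limsup_t\Var(\zeta_t)\ge\Var(q_I(U))=\sum_ip_i\E(\xi_i-z)^2
\ge\sum_ip_i\psi_i(\gamma,z)\ge V(\gamma,z).
\]
The last two inequalities use Lemmas~\ref{lem:ou} and~\ref{lem:route}. By
\eqref{eq:Ju}, $\J^u\le\gamma-\lambda V(\gamma,z)$. This also shows that
$\J^*=-\infty$ when the right side of \eqref{eq:bilevel} is $-\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trade}}
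\begin{proof}
Let $\ell(t)=\E K_t$, so that $|\ell(t)-\rho_t|\le H$ and
$0\le d_t\le\max\Delta$. On the window, $Y_t=X_t+\ell(t)$ has mean zero and
standard deviation at most $c_1=c+H$. Hence $\E(c_1-Y_t)^2\le2c_1^2$.

For $B>0$, let $f$ be the $C^2$ function that vanishes on $[c_1,\infty)$ and
has $f''(y)=2\min\{(c_1-y)_+,B\}$. It is convex and nonincreasing, with
$|f'''|\le2$ and
\[
0\le f\le B(c_1-y)^2,\qquad f'\ge-(c_1-y)^2,\qquad
f''\ge2(c_1-y)-\frac{(c_1-y)^2}{2B}.
\]
Also $\E f''(Y_t)\le3c_1$. Take expectations in Lemma~\ref{lem:step} and sum
over the window. Since each $d_t$ is deterministic and nonnegative,
\[
2Bc_1^2+Cc_1\ \ge\ -2c_1^2\big(\ell(m+n)-\ell(m)\big)
+\sigma^2n\Big(c_1-\frac{c_1^2}{2B}\Big)-Cn .
\]
Divide by $2c_1^2$, take $B=\sqrt n$, and use $1/c_1\ge1/c-H/c^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
\begin{proof}
(i) Fix $c'>c$ and an integer $m\ge2$. For $2\le j\le m$, apply
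Theorem~\ref{thm:trade} to the window from $\lfloor(j-1)T/m\rfloor$ to
$\lfloor jT/m\rfloor$. For large $T$, the standard deviation there is at most
$c'(jT/m)^\alpha$. The errors are
$O(\sqrt T+T^{1-2\alpha})=o(T^{1-\alpha})$, and $\rho_t\ge-H$ for all $t$.
Hence
\[
\liminf_T\frac{\rho_T}{T^{1-\alpha}}\ge
\frac{\sigma^2}{2c'}\cdot\frac1m\sum_{j=2}^m(j/m)^{-\alpha}.
\]
Let $m\to\infty$ and $c'\downarrow c$ to get the lower bound.

For the threshold policy, Lemma~\ref{lem:thr}(c) gives
$\rho_T=AT^{1-\alpha}+O(T^\alpha)$. Its fourth moment bound gives convergence
of the first two moments of $\delta_TD_T$. So
$\sd(R_T)\sim\sigma^2/(2\delta_T)=cT^\alpha$.

(ii) We have $Tg-J_T^u=\rho_T+\lambda\Var(R_T)$. Suppose that the limit
superior in the statement is a finite number $L$, and put
$\beta=\liminf\rho_T/T^{2/3}\in[0,L]$. Then
$\limsup\Var(R_T)/T^{2/3}\le(L-\beta)/\lambda$. By (i) with $\alpha=1/3$, we
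have $\beta\ge3\sigma^2/(4c)$ for every $c>0$ with $\lambda c^2\ge L-\beta$.
This forces $L>\beta$. Taking $\lambda c^2=L-\beta$ gives
\[
L\ge\frac{3\sigma^2}{4c}+\lambda c^2\ge\frac34(9\lambda\sigma^4)^{1/3}.
\]
The last inequality is an equality at $c^3=3\sigma^2/(8\lambda)$. For this
$c$ we have $A=\frac12(9\lambda\sigma^4)^{1/3}$, and the policy of (i)
attains the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
\begin{proof}
Completing the square in the bilevel formulation of \cite{XY} gives
\begin{equation}\label{eq:square}
J_T^u=\max_{y\in\mathbb R}\big\{y-\lambda\E^u(R_T-y)^2\big\}-\frac1{4\lambda}.
\end{equation}
Write $G(\tau,k)=k+\lambda\E(\sqrt\tau Z-k)_+^2$. With $z=k/\sqrt\tau$,
\[
\partial_\tau G=\lambda\PP(Z>z),\qquad
\partial_kG=1-2\lambda\sqrt\tau\,\E(Z-z)_+ .
\]
As $z\to\infty$, we have $\PP(Z>z)\sim\varphi(z)/z$,
$\E(Z-z)_+\sim\varphi(z)/z^2$ and $\E(Z-z)_+^2\sim2\varphi(z)/z^3$. Hence, as
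$\tau\to\infty$,
\begin{equation}\label{eq:Gamma}
z(\tau)^2\sim\log\tau,\qquad\Gamma(\tau)\sim\sqrt{\tau\log\tau},\qquad
\Gamma'(\tau)=\lambda\PP(Z>z(\tau))=O\big(\sqrt{\log\tau/\tau}\big).
\end{equation}
Let $\tau^\pm$ be as in Lemma~\ref{lem:gauss}, with $n=T$.

For the upper bound, fix $y$ and put $k=Tg+H-y$. Then
$(R_T-y)^2\ge(-k-X_T)_+^2$. By Lemma~\ref{lem:gauss}, every policy satisfies
\[
y-\lambda\E(R_T-y)^2\le Tg-G(\tau^-,k)+C\log T\le Tg-\Gamma(\tau^-)+C\log T .
\]
By \eqref{eq:Gamma}, $\Gamma(\tau^-)=\Gamma(\sigma^2T)+O(\log T)$.

For the lower bound, let $\bar g=(g^++g^-)/2$. Take any target $y>\bar gT$
and the threshold curve $y(t)=y-\bar g(T-t)$. Then $D_t=R_t-y(t)$ starts
below zero. If it stays negative up to time $T$, the path is a path of $u^+$
and $R_T<y$. Otherwise $D$ changes sign. Just after its last change of sign
$|D|\le C$, and only one of $u^\pm$ is used from then on. As in
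\eqref{eq:over},
\[
|D_T|\le C+S_T(M,\varepsilon)+S_T(M^-,\varepsilon),\qquad
\varepsilon=\min(1,g^+-\bar g).
\]
By \eqref{eq:azuma}, this policy therefore satisfies
\begin{equation}\label{eq:line}
\E(R_T-y)^2\le\E^{u^+}(y-R_T)_+^2+C .
\end{equation}
Take $y=Tg-k_T$, which exceeds $\bar gT$ for large $T$. Then
\eqref{eq:square}, \eqref{eq:line} and Lemma~\ref{lem:gauss} give
\[
J_T^u\ge Tg-G(\tau^+,k_T-H)-C .
\]
On the segment from $(\sigma^2T,k_T)$ to $(\tau^+,k_T-H)$ we have
$k/\sqrt\tau=z(\sigma^2T)+O(\log T/\sqrt T)$. The Gaussian tails above thus
change only by a factor $1+o(1)$. So $\partial_\tau G=O(\sqrt{\log T/T})$ and
$\partial_kG=O(1)$ on the segment. Hence
$G(\tau^+,k_T-H)=\Gamma(\sigma^2T)+O(\log T)$. Together with the upper bound
and \eqref{eq:Gamma}, this proves the theorem.
\end{proof}

\end{document}
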